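# Exponential Gains from Input Memory for Receptors with One Sensitive Transition under a Mean Intensity Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal transduction receptor can be modeled as a finite-state Markov chain whose rates depend on an input intensity. Eckford and Thomas showed that IID inputs achieve capacity when a single transition is sensitive to the input. We determine how far this result can fail when the mean intensity is also constrained. We assume that the receptor state is observed, that there is no feedback, and that the time step tends to zero. Let $G_k$ be the supremum of the ratio of capacity to IID capacity, over all constraints and all receptors with one sensitive transition, at most $k$ states, and arbitrary rate constants. We prove that $G_k=e^{\Theta(k)}$. More precisely, $1.029^{\lfloor k/20\rfloor}\le G_k\le e^{11k}$, and $G_k^{1/k}$ converges. The lower bound comes from nesting one receptor inside another, and the upper bound from an inequality for the eigenvalues of rate matrices. We also show that $G_k=1$ exactly when $k\le3$, which gives the capacity of the three-state model of Channelrhodopsin-2 (ChR2) at every mean intensity.

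## I. Introduction

Cells sense light and chemicals through receptor proteins, which change conformation at rates set by the stimulus. With the stimulus as input and the conformation as output, a receptor is a communication channel with memory. The stimulus also has a cost: ligands must be synthesized, and light heats and damages tissue. It is therefore natural to limit the mean intensity as well as the peak.

For the memoryless Poisson channel, rapidly varying on-off inputs approach capacity under a peak constraint [1], and they still do so when a mean constraint is added [2]. Receptors are channels whose state is the previous output. For these, Chen and Berger [3] studied the feedback capacity, and [4], [5] give classes in which feedback does not help. Thomas and Eckford [6] proved that independent, identically distributed (IID) inputs achieve the capacity of a two-state receptor. In [7], Eckford and Thomas found the IID information rate of a general receptor for every input distribution. They also proved that, under a peak constraint, IID inputs achieve capacity whenever only one transition is sensitive, however many states there are.

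A related question is whether a varying input can drive more events than a constant input with the same mean. Heyman [8] showed that it can in a single-server loss system, disproving a conjecture of Ross. In control theory this effect is called gain of entrainment. It is absent for a two-state bottleneck [9], and for a class of master equations it vanishes to first order around a constant input [10]. We know of no earlier bound on its size, or on the corresponding gain in capacity, in terms of the number of states.

The present paper gives such bounds for receptors with one sensitive transition under a mean intensity constraint. As in [7], the state is observed, there is no feedback, and we take the limit of small time steps. IID inputs remain optimal for all receptors with at most three states, but not for all with four (Theorem 1). With $k$ states and suitable rate constants, inputs with memory beat every IID input by a factor exponential in $k$ (Theorem 2). Conversely, the factor never exceeds $e^{11k}$, whatever the rate constants (Theorem 3).

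Section II describes the model, Section III proves the results, and Section IV discusses their limitations. Two estimates are proved in the appendix.

## II. Model

### A. Physical model

A receptor has states $1,\dots,k$, where $k\ge2$. Exactly one transition between distinct states, $1\to2$, is sensitive. After an affine change of the input range to $[0,1]$, its rate at input $x$ is $d+qx$, with $d\ge0$ and $q>0$. We call $x=0$ *dark*. With $\mathbf e_y$ denoting the unit row vectors, the rate matrix at input $x$ is $Q_{qx}$, where

$$Q_\lambda=Q_0+\lambda\,\mathbf e_1^{\mathsf T}(\mathbf e_2-\mathbf e_1).\tag{1}$$

We assume that $Q_\lambda$ is irreducible for $\lambda>0$. Then every state can reach state 1 in the dark. So $Q_0$ has a unique stationary distribution $\boldsymbol\pi$, and the *dark occupancy* $\sigma=\pi_1$ is positive. Let $m_y$ be the mean time to reach state 1 from state $y$, with $m_1=0$, and write $m=m_2$.

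*Example 1 (ChR2).* The model in [7] is the cycle $1\to2\to3\to1$, with rates $5000x$, $50$ and $17$ per second. Here $d=0$, $\sigma=1$ and $m=1/50+1/17$. △

### B. Master equation kinetics

For a measurable function $\lambda(t)\in[0,\Lambda]$, the master equation is

$$\dot{\mathbf p}(t)=\mathbf p(t)\,Q_{\lambda(t)}.\tag{2}$$

The probability of being in state 1 after one unit of time has a positive lower bound, uniform in the initial state and in $\lambda(\cdot)$. Hence the propagator over unit time contracts zero-sum vectors in $\ell^1$ by a fixed factor. It follows that if $\boldsymbol\delta(t)$ has zero sum and $\dot{\boldsymbol\delta}=\boldsymbol\delta Q_{\lambda(t)}+\mathbf r(t)$, then for $t\ge t_0$,

$$\|\boldsymbol\delta(t)\|\le c_1\Big(e^{-c_2(t-t_0)}\|\boldsymbol\delta(t_0)\|+\sup\|\mathbf r\|\Big),\tag{3}$$

where $c_1,c_2>0$ depend only on $Q_0$ and $\Lambda$.

A *schedule* is a bounded, measurable, periodic function $\lambda(t)\ge0$ with positive mean. By (3), equation (2) then has a unique periodic solution whose entries sum to one. This solution is a probability vector and attracts all other probability solutions. Let $p(t)$ be its first entry, and let $\langle\cdot\rangle$ denote the average over a period. We write

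$$f=\lambda p,\qquad J=\langle f\rangle,\qquad \bar\lambda=\langle\lambda\rangle,\qquad \bar p=\langle p\rangle,$$

and call $J$ the *flux*.

Let $\mathbf m=(m_y)$ be a column vector. For $y\ne1$ we have $(Q_\lambda\mathbf m)_y=-1$. The first entry is then determined by $\boldsymbol\pi Q_0\mathbf m=0$ and (1):

$$Q_\lambda\mathbf m=-\mathbf 1+(1/\sigma+\lambda m)\,\mathbf e_1^{\mathsf T}.\tag{4}$$

Averaging the derivative of $\mathbf p\,\mathbf m$ over a period gives

$$\bar p=\sigma(1-mJ).\tag{5}$$

In particular $mJ\le1$, and a constant rate $\lambda$ has flux

$$J_0(\lambda)=\frac{\sigma\lambda}{1+\sigma m\lambda}.\tag{6}$$

Equation (2) can be written as $\dot{\mathbf p}=\mathbf pQ_0+f(\mathbf e_2-\mathbf e_1)$. For given periodic $f$, its periodic solution with sum one is

$$\mathbf p(t)=\boldsymbol\pi-\int_0^\infty f(t-s)\,(\mathbf e_1-\mathbf e_2)e^{sQ_0}\,ds.\tag{7}$$

The first entry is

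$$p=\sigma-K*f,\qquad K(t)=(e^{tQ_0})_{11}-(e^{tQ_0})_{21}\quad(t\ge0).\tag{8}$$

This extends the familiar equation for a counter with dead time [11]. The kernel $K$ decays exponentially. Its Laplace transform satisfies $\hat K(0)=\sigma m$, by (5).

We will also use a standard compactness argument. Periodic probability solutions with a common period and uniformly bounded rates are uniformly Lipschitz, so they have uniformly convergent subsequences. Along such a subsequence we may pass to the limit in the integrated equation, and in the flux, even if the rates converge only weakly.

### C. The discrete-time chain

Following [7], the chain with time step $\Delta t$ has transition matrix $P(x)=I+\Delta t\,Q_{qx}$.

Let $\lambda\le q$ be a schedule, and let $qu_i$ be its average over the $i$th step. Let $\mathbf p_i=\mathbf p_{i-1}P(u_i)$, starting from any distribution. The matrix $P(u_i)$ differs from the one-step propagator of (2) by an $O(\Delta t^2)$ matrix with zero row sums. By (3), these errors accumulate to $O(\Delta t)$, uniformly in time. Hence

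$$\frac1n\sum_{i=1}^n qu_i\,(\mathbf p_{i-1})_1=\frac1{n\Delta t}\int_0^{n\Delta t}\!f\,dt+O(\Delta t)+O\Big(\frac1{n\Delta t}\Big),\tag{9}$$

with constants depending only on $Q_0$ and $q$.

## III. Communication under a Mean Intensity Constraint

We first define the gain from memory and express it in terms of flux (Lemma 1). We then treat small receptors (Theorem 1), construct receptors with exponential gain (Theorem 2), and prove the converse (Theorem 3). Logarithms are natural.

### A. Communication model and IID capacity

*Input:* The inputs $X_i$ lie in a finite subset of $[0,1]$ containing 0 and 1. For a *budget* $b\in(0,1]$, they satisfy $\frac1n\sum_{i=1}^nEX_i\le b$.

*Output:* The output $Y_i$ is the receptor state, and $Y_0$ is fixed.

*Channel:* The conditional law is $\Pr(\mathbf y\mid\mathbf x)=\prod_iP(x_i)_{y_{i-1}y_i}$.

The capacity per unit time is

$$C(b)=\limsup_{\Delta t\to0}\ \limsup_{n\to\infty}\ \frac1{n\Delta t}\max I(\mathbf X;\mathbf Y),$$

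where the maximum is over input laws that meet the budget. Restricting it to IID laws defines $C_{\rm iid}(b)$. The *gain from memory* of a receptor is

$$G=\sup_{q>0,\ 0<b\le1}\frac{C(b)}{C_{\rm iid}(b)},$$

and $G_k$ is the supremum of $G$ over the receptors of Section II with at most $k$ states.

Let $\phi(v)=v\log v$, with $\phi(0)=0$, and define the concave function

$$g(u)=u\,\phi(d+q)+(1-u)\,\phi(d)-\phi(d+qu).$$

Only state 1 responds to the input. If the input $X$ applied in that state has mean $u$, the information in one step is

$$\sum_y\big[E\phi(P(X)_{1y})-\phi(EP(X)_{1y})\big].$$

By convexity, the term $y=2$ is at most $\Delta t\,g(u)$, with equality for $X\in\{0,1\}$. The term $y=1$ lies between 0 and $O(\Delta t^2)$, and the other terms vanish.

Also, $I(\mathbf X;\mathbf Y)\le\sum_iI(X_i;Y_i\mid Y_{i-1})$. Equality holds for independent inputs, because $\mathbf Y$ is then Markov. With $u_i=E[X_i\mid Y_{i-1}=1]$, we obtain

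$$\frac{I(\mathbf X;\mathbf Y)}{n\Delta t}\le\frac1n\sum_{i=1}^n\Pr(Y_{i-1}=1)\,g(u_i)+O(\Delta t),\tag{10}$$

with equality up to $O(\Delta t)$ for independent on-off inputs.

For $0\le J\le J_0(q)$, put

$$\Phi(J)=\sigma(1-mJ)\;g\!\left(\frac{J}{q\,\sigma(1-mJ)}\right).$$

This is the perspective of $g$ composed with an affine map. So $\Phi$ is concave, and $\Phi(0)=0$. By (5), (6) and (10),

$$C_{\rm iid}(b)=\max_{0\le J\le J_0(qb)}\Phi(J).\tag{11}$$

This is the formula of [7, Thm. 2], maximized over the input distributions that meet the budget.

### B. From capacity to flux

**Lemma 1.** *For every receptor of Section II,*

$$G=\sup_\lambda\frac{J}{J_0(\bar\lambda)}=\sup_\lambda\Big(\frac{J}{\sigma\bar\lambda}+mJ\Big),\tag{12}$$

*where the suprema are over schedules. In particular, $G>1$ if and only if some schedule has $J>\bar\lambda\bar p$.*

*Proof.* The two suprema agree by (6). Call their value $G'$, and note that $1\le G'\le1/\sigma+1$.

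Take any input law that meets the budget, and set

$$\tilde p=\frac1n\sum_i\Pr(Y_{i-1}=1),\qquad \tilde J=\frac qn\sum_iE\big[X_i\mathbf 1\{Y_{i-1}=1\}\big].$$

By Jensen's inequality, the right side of (10) is at most $\tilde p\,g(\tilde J/(q\tilde p))+O(\Delta t)$. Summing $E[m_{Y_i}-m_{Y_{i-1}}]$ over $i$ and using (4) gives

$$\tilde p=\sigma(1-m\tilde J)+O(1/(n\Delta t)).$$

Now condition on an input word $\mathbf x$ with average $\bar x$. If $\mathbf x\neq\mathbf 0$, apply (9) to the piecewise constant schedule that repeats $q\mathbf x$. Its flux is at most $G'J_0(q\bar x)$. The zero word contributes nothing to $\tilde J$. Since $J_0$ is concave and increasing, averaging over $\mathbf x$ gives

$$\tilde J\le G'J_0(qb)+O(\Delta t)+O(1/(n\Delta t)).$$

Passing to limit points, we find $C(b)\le\Phi(J)$ for some $J\le\min\{J_0(q),\,G'J_0(qb)\}$. Concavity and (11) give

$$\Phi(J)\le G'\,\Phi(J/G')\le G'\,C_{\rm iid}(b).$$

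Thus $G\le G'$.

For the reverse inequality, fix a schedule $\lambda\le\Lambda$. Take $q\ge\Lambda$ and $b=\bar\lambda/q$. Use independent on-off inputs with the means $u_i$ of Section II-C, and send darkness during the last incomplete period so that the budget is met. As $q\to\infty$,

$$g(v/q)=v\log q+O(1),\quad\text{uniformly for }0\le v\le\Lambda.$$

So (9) and the equality case of (10) give $C(b)\ge J\log q-O(1)$, while (11) gives $C_{\rm iid}(b)=J_0(\bar\lambda)\log q+O(1)$. Letting $q\to\infty$ proves $G\ge G'$.

Finally, by (5), the expression maximized in (12) equals $1+(J-\bar\lambda\bar p)/(\sigma\bar\lambda)$. ∎

Define the *efficiency* of a receptor with a given schedule as

$$\gamma=\frac{J}{\sigma\bar\lambda}.$$

Let $\Gamma_k$ be its supremum over schedules and over receptors with at most $k$ states. Weak constant schedules show that $\Gamma_k\ge1$. Since $0\le mJ\le1$, Lemma 1 gives

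$$\Gamma_k\le G_k\le\Gamma_k+1.\tag{13}$$

### C. Receptors with few states

**Lemma 2.** *Let $\omega>0$, and suppose that $\hat K(i\omega)$ is nonzero with argument $\varphi$. For every $r\in(0,1)$, some schedule satisfies*

$$\frac{\bar\lambda\,\bar p}{J}=\frac{1+r^2}{1-r^2}\,(1+r\cos\varphi).\tag{14}$$

*Proof.* We prescribe $f$ and solve for $\lambda$. Let $a=2r/(1+r^2)$. Choose $J\in(0,1/m)$ such that $J|\hat K(i\omega)|=a\,\sigma(1-mJ)$. Put $f(t)=J(1+\cos\omega t)$, and define $\mathbf p$ by (7). Then

$$p(t)=\sigma(1-mJ)\,\big[1-a\cos(\omega t+\varphi)\big]>0.$$

So $\lambda=f/p$ is a schedule, and $\mathbf p$ is its unique periodic solution with sum one. Averaging $f/p$ with the Poisson kernel expansion

$$\frac1{1-a\cos s}=\frac{1+r^2}{1-r^2}\Big(1+2\sum_{j\ge1}r^j\cos js\Big)$$

gives (14). ∎

*Example 2 (Cycles).* Consider the cycle $1\to2\to\dots\to n+1\to1$, with $d=0$ and all $n$ insensitive rates equal to one. Here $K$ is the tail of the return time, so $\hat K(z)=(1-(1+z)^{-n})/z$. At $\omega=\tan\theta$,

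$$\hat K(i\omega)=\frac{1-e^{-in\theta}\cos^n\theta}{i\omega}.$$

For $n=3$ and $\theta=5\pi/12$, the real part is negative. So (14) is less than one for small $r$.

For $n=18$ and $\theta=\pi/12$, we have $\omega\hat K(i\omega)=-c-i$, where $c=\cos^{18}(\pi/12)>0.535$. Hence $\cos\varphi<-0.47$. Taking $r=1/8$ gives a schedule for this 19-state receptor with

$$\frac{J}{\bar\lambda\bar p}>\frac{63}{65}\cdot\frac1{1-0.47/8}>1.029.\tag{15}$$

△

**Theorem 1.** *Every receptor with one sensitive transition and at most three states has $C(b)=C_{\rm iid}(b)$ for all $q$ and $b$. In contrast, $G_4>1$.*

*Proof.* The second claim follows from Lemma 1 and the case $n=3$ of Example 2.

For the first claim, we show that $\operatorname{Re}\hat K(i\omega)\ge0$ for all real $\omega$. With two states this is clear, because $K$ is a decaying exponential. With three states, $Q_0$ acts stably on the two-dimensional space of zero-sum vectors, and $K(0)=1$. Therefore

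$$\hat K(z)=\frac{z+\alpha}{z^2+\alpha_1z+\alpha_0},\qquad \alpha_0,\alpha_1>0.$$

Here $\alpha>0$ because $\hat K(0)>0$. Also $\alpha-\alpha_1=K'(0)=(Q_0)_{11}-(Q_0)_{21}\le0$. The real part of $\hat K(i\omega)$ has the sign of $\alpha\alpha_0+(\alpha_1-\alpha)\omega^2$, which is positive.

For any schedule, Parseval's identity now gives $\langle f\,(K*f)\rangle\ge\hat K(0)J^2$. By (8) and (5), this means $\langle fp\rangle\le J\bar p$. For every receptor and schedule, the Cauchy–Schwarz inequality gives

$$J^2=\langle\lambda p\rangle^2\le\bar\lambda\,\langle fp\rangle.\tag{16}$$

Hence $J\le\bar\lambda\bar p$, and $G=1$ by Lemma 1. ∎

*Example 3 (ChR2).* By Theorem 1 and (11), the capacity of Example 1 in nats per second is

$$C(b)=\frac{5000\,u\log(1/u)}{1+5000\,(1/50+1/17)\,u},\qquad u=\min(b,u^*),$$

where $u^*\approx0.0093$ maximizes the fraction. At $b=10^{-3}$ this is about 36 bits/s. △

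### D. Receptors with exponential gain

The cycles of Example 2 have $\sigma=1$, so their efficiency is at most one. Adding one slow state turns their advantage into an efficiency above one.

**Lemma 3.** *For any $k$-state receptor and any schedule, $\Gamma_{k+1}\ge J/(\bar\lambda\bar p)$.*

*Proof.* Add a state $S$, with insensitive transitions $1\to S$ at rate $\varepsilon$ and $S\to1$ at rate $\varepsilon\rho$. Keep the same schedule. The new periodic solution satisfies $\langle p_1\rangle=\rho\langle p_S\rangle$.

As $\varepsilon\to0$, every limit of this solution has the form $(N\mathbf p(t),\,1-N)$, where $\mathbf p$ is the original periodic solution and $N$ is constant. The balance at $S$ gives $N=\rho/(\rho+\bar p)$. The same balance in the dark shows that the new dark occupancy is $\rho\sigma/(\rho+\sigma)$. So the efficiency tends to

$$\frac{J\,(\rho+\sigma)}{\bar\lambda\,\sigma\,(\rho+\bar p)}.$$

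Now let $\rho\to0$. ∎

The main step is that efficiencies can be multiplied while keeping a single sensitive transition.

**Lemma 4.** *For all $k,l\ge2$, we have $\Gamma_{k+l}\ge\Gamma_k\Gamma_l$.*

*Proof.* Take receptors $\mathsf A$ and $\mathsf B$ with at most $k$ and $l$ states, each with a schedule. Subscripts indicate the receptor. We will replace state 1 of $\mathsf A$ by a fast copy of $\mathsf B$.

*Step 1: preparing $\mathsf B$.* Add a state $R$. Redirect the input-driven rate $\lambda$ from $1\to2$ to $1\to R$, and add an insensitive transition $R\to2$ at rate $M$. The state $R$ is never entered in the dark, so $\sigma_{\mathsf B}$ is unchanged.

The periodic occupancy of $R$ is at most $\sup\lambda_{\mathsf B}/M$. If we add this occupancy to that of state 2, the resulting vector satisfies the original master equation up to an $O(1/M)$ forcing term. By (3), the flux changes by $O(1/M)$.

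Fix a large $M$, and let $\mathsf B$ now denote the enlarged receptor, with periodic solution $\mathbf p^{\mathsf B}$. Balance at $R$ gives

$$\langle Mp^{\mathsf B}_R\rangle=\langle\lambda_{\mathsf B}\,p^{\mathsf B}_1\rangle=J_{\mathsf B}.\tag{17}$$

*Step 2: preparing $\mathsf A$.* Changing the unit of time does not change efficiency, so we may assume $\lambda_{\mathsf A}\le J_{\mathsf B}$. Divide the period into short cells. In each cell, replace $\lambda_{\mathsf A}$ by one pulse of height $J_{\mathsf B}$ with the same integral. As the cells shrink, these schedules converge weakly to $\lambda_{\mathsf A}$, so their fluxes converge by the compactness argument of Section II-B.

At an arbitrarily small cost in efficiency, we may therefore assume that $\lambda_{\mathsf A}=J_{\mathsf B}\,\chi$. Here $\chi$ is periodic, takes values in $\{0,1\}$, and has finitely many jumps per period.

*Step 3: nesting.* The *inner* states of the new receptor are those of $\mathsf B$. Its *outer* states are those of $\mathsf A$ other than state 1. There are at most $(l+1)+(k-1)=k+l$ states in total. Let $a_{yy'}$ be the dark rates of $\mathsf A$. The transitions are:

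- all transitions of $\mathsf B$, including the sensitive one;
- from outer $y$ to outer $y'$, at rate $\varepsilon a_{yy'}$;
- from each inner state to outer $y$, at rate $\varepsilon a_{1y}$;
- from outer $y$ to inner state 1, at rate $\varepsilon a_{y1}$;
- from $R$ to outer state 2, at the additional rate $\varepsilon M$.

This receptor is irreducible at positive intensity, and its only sensitive transition is $1\to R$. Drive it with

$$\lambda(t)=\chi(\varepsilon t)\,\lambda_{\mathsf B}(t).$$

We let $\varepsilon\to0$ through values for which the period of $\chi(\varepsilon t)$ is a multiple of the period of $\lambda_{\mathsf B}$.

*Step 4: averaging.* Let $\mathbf v(t)$ be the inner part of the periodic solution. Let $\mathbf w(t)$ be the distribution on $\mathsf A$ obtained by merging all inner states into state 1. Then

$$\dot{\mathbf w}=\varepsilon\big[\mathbf w\,Q_0^{\mathsf A}+Mv_R\,(\mathbf e_2-\mathbf e_1)\big],\qquad \dot{\mathbf v}=\mathbf v\,Q^{\mathsf B}_{\lambda(t)}+O(\varepsilon).\tag{18}$$

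On an interval where $\chi(\varepsilon t)=1$, put $\boldsymbol\delta=\mathbf v-w_1\mathbf p^{\mathsf B}$. On an interval where $\chi(\varepsilon t)=0$, put $\boldsymbol\delta=\mathbf v-w_1\boldsymbol\pi^{\mathsf B}$. In both cases $\boldsymbol\delta$ has zero sum and satisfies $\dot{\boldsymbol\delta}=\boldsymbol\delta Q^{\mathsf B}_{\lambda(t)}+O(\varepsilon)$.

A period has length of order $1/\varepsilon$ and contains a fixed number of these intervals. So (3) gives $\langle\|\boldsymbol\delta\|\rangle=O(\varepsilon)$. Since $\pi^{\mathsf B}_R=0$, the identities

$$Mv_R=\chi(\varepsilon t)\,w_1\,Mp_R^{\mathsf B},\qquad \lambda v_1=\chi(\varepsilon t)\,w_1\,\lambda_{\mathsf B}\,p_1^{\mathsf B}\tag{19}$$

hold up to errors of mean absolute value $O(\varepsilon)$.

In the slow time $s=\varepsilon t$, the functions $\mathbf w$ are uniformly Lipschitz and have a common period. By (17), the rapidly oscillating factors $Mp_R^{\mathsf B}$ and $\lambda_{\mathsf B}p_1^{\mathsf B}$ both converge weakly to $J_{\mathsf B}$. By (18) and (19), every limit of $\mathbf w$ solves the master equation of $\mathsf A$ with schedule $J_{\mathsf B}\chi=\lambda_{\mathsf A}$. It is therefore the periodic solution of $\mathsf A$. Hence

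$$J\to J_{\mathsf A},\qquad \bar\lambda\to\langle\chi\rangle\,\bar\lambda_{\mathsf B}=\frac{\bar\lambda_{\mathsf A}\bar\lambda_{\mathsf B}}{J_{\mathsf B}}.$$

In the dark steady state $v_R=0$. There (18) and (3) give $\mathbf w=\boldsymbol\pi^{\mathsf A}$ and $\mathbf v=\sigma_{\mathsf A}\boldsymbol\pi^{\mathsf B}+O(\varepsilon)$, so $\sigma\to\sigma_{\mathsf A}\sigma_{\mathsf B}$.

Together these limits give $\gamma\to\gamma_{\mathsf A}\gamma_{\mathsf B}$. Taking suprema proves the lemma. ∎

Lemma 3 and (15) give $\Gamma_{20}>1.029$. Repeated use of Lemma 4, followed by (13), proves the lower bound.

**Theorem 2.** *For every $k\ge2$, we have $G_k\ge1.029^{\lfloor k/20\rfloor}$.*

### E. An exponential upper bound

The proof of Theorem 1 used the fact that the phase of $\hat K(i\omega)$ stays in $[-\pi/2,\pi/2]$. For a general receptor, we correct the phase by convolving with a nonnegative measure. Two-sided multipliers that correct phase are a classical tool of stability theory [12]. Here the task is to bound the mass of the multiplier independently of the rate constants. We need two estimates, both proved in the appendix.

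**Lemma 5.** *Let $-\zeta_1,\dots,-\zeta_{k-1}$ be the nonzero eigenvalues of $Q_\lambda$, where $\lambda\ge0$. Then*

$$\prod_j\frac{|\zeta_j|}{\operatorname{Re}\zeta_j}\le2^{k-1}.$$

**Lemma 6.** *For $\operatorname{Re}u>0$, let $W(u)=e^{-u}-\int_0^\infty\frac{v}{v+u}e^{-v}dv$. If $\operatorname{Re}\zeta>0$, then*

$$\int_0^\infty|W(\zeta t)|\,\frac{dt}t\le4+\frac2e+\log\frac{|\zeta|}{\operatorname{Re}\zeta}.$$

For a finite measure $Z$ on $\mathbb R$, write $\hat Z(i\omega)=\int e^{-i\omega t}Z(dt)$. Let $\delta_0$ be the unit mass at zero.

**Lemma 7.** *For every $k$-state receptor and every $\Lambda>0$, there is a measure $Z\ge\delta_0$ with $Z(\mathbb R)\le e^{11(k-1)}$ such that*

$$\operatorname{Re}\big[\hat Z(i\omega)\,(1+\Lambda\hat K(i\omega))\big]\ge0\quad\text{for all real }\omega.$$

*Proof.* Let $-\zeta_j$ and $-\eta_j$ be the nonzero eigenvalues of $Q_0$ and $Q_\Lambda$, respectively. By (3), each list has $k-1$ members, all with negative real part. By (1) and the matrix determinant lemma,

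$$H(z):=1+\Lambda\hat K(z)=\frac{\det(zI-Q_\Lambda)}{\det(zI-Q_0)}=\prod_j\frac{z+\eta_j}{z+\zeta_j}.$$

*Step 1: the positive real axis.* For $r>0$, the submatrix of $rI-Q_\lambda$ on the states other than 1 does not depend on $\lambda$. Its Schur complement is

$$\psi_\lambda(r)=r+\sum_{y\ne1}(Q_\lambda)_{1y}\,\big(1-E_ye^{-rT}\big),$$

where $T$ is the time to reach state 1 and $E_y$ denotes expectation starting from $y$. Thus $H=\psi_\Lambda/\psi_0$.

Each $\psi_\lambda$ is concave and increasing, and vanishes at zero. So $0\le r\psi_\lambda'/\psi_\lambda\le1$, and

$$\xi(r):=\frac{rH'(r)}{H(r)}=\sum_j\Big(\frac r{r+\eta_j}-\frac r{r+\zeta_j}\Big)\in[-1,1].\tag{20}$$

*Step 2: splitting the phase.* Define the real function $F(t)=\sum_j(e^{-\eta_jt}-e^{-\zeta_jt})$. Frullani's integral gives

$$H(i\omega)=\exp\Big(-\int_0^\infty e^{-i\omega t}F(t)\,\frac{dt}t\Big).$$

So $\int_0^\infty\sin(\omega t)F(t)\,dt/t$ is an argument of $H(i\omega)$. We compare $F$ with

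$$F_1(t)=t\int_0^\infty\xi(r)e^{-rt}\,dr.$$

The function $\xi$ is $O(r)$ at zero and $O(1/r)$ at infinity, so Fubini's theorem applies. By (20),

$$\int_0^\infty\sin(\omega t)F_1(t)\,\frac{dt}t=\int_0^\infty\frac{\omega\,\xi(r)}{r^2+\omega^2}\,dr\in\Big[-\frac\pi2,\frac\pi2\Big].\tag{21}$$

Substituting $v=rt$ in $F_1$ shows that the remainder is

$$h(t):=\frac{F(t)-F_1(t)}t=\frac1t\sum_j\big[W(\eta_jt)-W(\zeta_jt)\big].$$

Lemmas 5 and 6 therefore give

$$\int_0^\infty|h|\,dt\le2(k-1)\Big(4+\frac2e+\log2\Big)\le11(k-1).$$

*Step 3: cancelling the remainder.* Let $\mu$ be the nonnegative measure with density $\max(h(t),0)$ for $t>0$ and $\max(-h(-t),0)$ for $t<0$. Then

$$\mu(\mathbb R)=\int_0^\infty|h|\,dt,\qquad \operatorname{Im}\hat\mu(i\omega)=-\int_0^\infty\sin(\omega t)\,h(t)\,dt.$$

Set $Z=\delta_0+\sum_{n\ge1}\mu^{*n}/n!$. Its mass is $e^{\mu(\mathbb R)}\le e^{11(k-1)}$, and $\hat Z=e^{\hat\mu}$. So the quantity in (21) is an argument of $\hat Z(i\omega)H(i\omega)$, which proves the lemma. ∎

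**Theorem 3.** *For every $k\ge2$, we have $G_k\le e^{11k}$. Moreover, the limit $\beta=\lim_{k\to\infty}G_k^{1/k}$ exists, and $1.001<\beta\le e^{11}$.*

*Proof.* Fix a $k$-state receptor and a schedule, and take $Z$ from Lemma 7. Parseval's identity gives

$$\big\langle f\cdot Z*(f+\Lambda K*f)\big\rangle\ge0.$$

Since $f$, $p$ and $Z-\delta_0$ are all nonnegative, (8) yields

$$\begin{aligned}\langle fp\rangle\le\langle f\,(Z*p)\rangle&=Z(\mathbb R)\,\sigma J-\langle f\,(Z*K*f)\rangle\\&\le Z(\mathbb R)\,\sigma J+\Lambda^{-1}\langle f\,(Z*f)\rangle\\&\le e^{11(k-1)}\big(\sigma J+\Lambda^{-1}\langle f^2\rangle\big).\end{aligned}$$

The schedule does not depend on $\Lambda$, so we may let $\Lambda\to\infty$. With (16), this gives $J\le e^{11(k-1)}\sigma\bar\lambda$. Thus $\Gamma_k\le e^{11(k-1)}$, and (13) gives $G_k\le e^{11k}$.

By Lemma 4, the nondecreasing sequence $\log\Gamma_k$ is superadditive. Fekete's lemma shows that $\Gamma_k^{1/k}$ converges, and by (13), $G_k^{1/k}$ has the same limit. Theorem 2 gives $\beta\ge1.029^{1/20}>1.001$. ∎

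### F. Physical interpretation

When the peak intensity is high, each induced transition carries about $\log q$ nats. The transmitter should then induce as many transitions as its budget allows. It cannot see the receptor, but a periodic schedule can partly synchronize a recovery cycle, so that the input tends to arrive when the receptor is ready.

One cycle gives a modest saving. In the nested receptor, each level treats the whole faster level below it as its sensitive state. The savings on the different time scales therefore multiply, while the numbers of states only add.

When $\Delta t$ divides the period, a uniformly random time shift makes the inputs used in Lemma 1 stationary without lowering their information rate. Thus the IID formula of [7, Thm. 2] can be exceeded, by a factor exponential in $k$, by a stationary input with the same marginal distribution.

## IV. Discussion

With one sensitive transition and only a peak constraint, IID inputs are optimal for any number of states [7]. Under a mean constraint, their worst-case loss is a factor $\beta^{k+o(k)}$. Two examples show the limits of the converse.

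First, the hypothesis of one sensitive transition is necessary. Take three states with rates $x$ for $1\to2$, $1$ for $2\to1$, $x/b$ for $2\to3$, and $1/b$ for $3\to2$. By [7, Thm. 2], the best IID input with mean $u$ has rate

$$\frac{u+u^2/b}{1+u+u^2}\,\log\frac1u.$$

Hence $C_{\rm iid}(b)\le2b\log(1/b)$ for small $b$. Using $u=1/2$ for a fraction $2b$ of the time, and darkness otherwise, achieves at least $(2/7)\log2$. The ratio is unbounded as $b\to0$.

Second, the comparison with feedback capacity used in [6], [7] cannot give Theorem 3. Take rates $x$ for $1\to2$, $1$ for $2\to1$, $1$ for $1\to3$, and $b$ for $3\to1$. Theorem 1 gives $C(b)\le b^2\log(1/b)$ for small $b$. A transmitter with feedback can use $u=1/2$ in state 1 and darkness elsewhere. This meets the budget $b$ and has an information rate of order $b$.

The results have several limitations. We determine the order of $\log G_k$, but our bounds on $\beta$ are far apart, and the lower one is close to one. The construction needs widely separated rate constants and a large peak intensity, so it does not show that any natural receptor has a large gain. We have also assumed that the full state is observed, and have taken $\Delta t\to0$. The value of $\beta$, and the largest gain when the rate constants span a bounded range, remain open.

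## Appendix

*Proof of Lemma 5.* By continuity of eigenvalues, we may assume $\lambda>0$, so that $Q=Q_\lambda$ is irreducible. Let $\Pi$ be the diagonal matrix of its stationary distribution, and put

$$\tilde Q=\tfrac12\big(Q+\Pi^{-1}Q^{\mathsf T}\Pi\big).$$

This is an irreducible reversible rate matrix. Write its nonzero eigenvalues as $-s_j<0$.

By the directed matrix-tree theorem [13], $\prod_j\zeta_j$ is a sum over all spanning trees directed toward a root, the root being arbitrary. Each tree contributes the product of its $k-1$ rates. The same holds for $\prod_js_j$, with the rates of $\tilde Q$. Since $Q_{yy'}\le2\tilde Q_{yy'}$ for $y\ne y'$,

$$\prod_j|\zeta_j|\le2^{k-1}\prod_js_j.\tag{22}$$

Now let $L=-\Pi^{1/2}Q\Pi^{-1/2}$. Its symmetric part is $-\Pi^{1/2}\tilde Q\Pi^{-1/2}$. Both $L$ and $L^{\mathsf T}$ annihilate $\Pi^{1/2}\mathbf 1$, so both preserve its orthogonal complement. On that complement, choose a complex orthonormal basis in which $L$ is triangular.

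In this basis, the Hermitian part of $L$ is positive definite, with eigenvalues $s_j$ and diagonal entries $\operatorname{Re}\zeta_j$. Hadamard's inequality gives $\prod_js_j\le\prod_j\operatorname{Re}\zeta_j$. Together with (22), this proves the lemma. ∎

*Proof of Lemma 6.* Put $u=\zeta t$, $r=|u|$ and $c=\operatorname{Re}\zeta/|\zeta|$. Then $dt/t=dr/r$, and $|v+u|\ge\max(v,r)$ for $v\ge0$.

For $r\le1$,

$$|W(u)|\le|e^{-u}-1|+\int_0^\infty\frac{r\,e^{-v}}{\max(v,r)}\,dv\le r+r\Big(1+\log\frac1r+\frac1e\Big).$$

This range contributes at most $3+1/e$ to the integral.

For $r\ge1$, we have $|W(u)|\le e^{-cr}+1/r$. This range contributes at most $\log(1/c)+1/e+1$. Adding the two contributions proves the lemma. ∎
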